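# Lower Bounds for Newton Trust Region Algorithms with Arbitrary Radius and Non-monotonic Line Search on Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study iterations whose step lies in the Krylov space of the current gradient and exact Hessian. They include the Newton trust region method with any radius rule and any line search. For every $N$ we construct strongly convex functions of $O(N)$ variables, with $M$-Lipschitz Hessian and initial level set of diameter at most $D$, on which the following bounds hold for all choices of radii and step-lengths. If the iterates stay in the initial level set, the error after $N$ iterations is $\Omega(MD^3N^{-63/20})$. Under an Armijo condition that is monotone, or non-monotonic with weight bounded away from one, it is $\Omega(MD^3N^{-35/12})$. If, in addition, the sub-problems are solved exactly and the step-lengths are nonnegative, it is $\Omega(MD^3N^{-49/17})$. The constants depend only on the parameters of the acceptance rule. Hence none of these algorithms attains the optimal second-order rate $N^{-7/2}$, and in the last two cases none attains $N^{-3}$.*

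**Key words:** *trust region, self-adaptive, non-monotonic, line search, convex optimization, lower bound*

## 1. INTRODUCTION

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is convex and its Hessian is Lipschitz continuous with constant $M$. The norm $\|\cdot\|$ is Euclidean, $f^*$ is the optimal value, and $D$ bounds the diameter of the level set $\{x: f(x)\le f(x_0)\}$. We write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian at $x_k$.

The Newton trust region method obtains a trial step $d_k$ from

$$\min\ g_k^Td+\tfrac12 d^TH_kd\qquad \text{s.t.}\quad \|d\|\le\Delta_k. \tag{2}$$

When it is combined with a line search, it moves by $s_k=\alpha_kd_k$ and requires

$$f_{k+1}\le R_k-\beta\,|g_k^Ts_k|, \tag{3}$$

where $\beta>0$ and $R_k$ is a reference value. The monotone choice is $R_k=f_k$.

Much work has gone into the choice of $\Delta_k$, $\alpha_k$ and $R_k$. Hei [2] changed the radius at a variable rate through an $R$-function. Grippo et al. [3] took $R_k$ to be the largest of several recent function values, and Zhang and Hager [4] took a running average. Ahookhosh and Amini [5] mixed the recent maximum with the current value.

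Wu, Zhou, Li and Sun [1] combined the radius rule of [2] with a Wolfe search based on the reference value of [5]. Their algorithm solves one sub-problem per iteration, and they proved global convergence. It leads to the question of how fast this framework can become when all its scalar parameters are chosen as well as possible.

For problem (1), the rate $O(MD^3k^{-2})$ is known for cubic regularization [6], and the same order is known for gradient regularization [7]. Sirotenko [8] proved it for the basic trust region method. Faster rates have been obtained by combining vectors from different iterations. Nesterov [9] reached $O(k^{-3})$, and Monteiro and Svaiter [10] reached $O(k^{-7/2})$ with a logarithmic overhead that was removed in [11,12].

Arjevani et al. [13] proved that no deterministic second-order method improves on $k^{-7/2}$. Their bound leaves open whether radius and step-length rules alone can attain this rate. The sharper bounds of Cartis et al. [14] for Newton-type methods concern non-convex problems.

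The possibility cannot be dismissed, because Altschuler and Parrilo [15] showed that step-lengths alone accelerate gradient descent. Ma and Chen [16] and Jeong and Hong [17] proved limits to that acceleration. Their results concern gradient steps with lengths fixed in advance, so they cover neither Hessians nor line searches.

In this paper we answer the question in the negative for steps formed from the current gradient and exact Hessian, which we call Krylov steps (Definition 1). Theorem 9 gives the following worst-case bounds after $N$ iterations, in dimension $O(N)$.

| Steps | Acceptance rule | Lower bound on $(f_N-f^*)/(MD^3)$ |
|---|---|---|
| Krylov steps | any rule with $f_k\le f_0$ | $\Omega(N^{-63/20})$, exponent $3.15$ |
| Krylov steps | (3), monotone or as in [4,5] with weight bounded away from one | $\Omega(N^{-35/12})$, exponent $\approx2.92$ |
| exact solutions of (2), $\alpha_k\ge0$ | as in the preceding row | $\Omega(N^{-49/17})$, exponent $\approx2.88$ |

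The radii and step-lengths may be adaptive, random, or chosen with complete knowledge of $f$, and the evaluations spent on choosing them are not counted. Quasi-Newton matrices and preconditioners are not covered.

Two ingredients of the construction are known. The first is the maximum of shifted coordinates of Nemirovski and Yudin [18], which Agarwal and Hazan [19] smoothed by convolution. The second is the chain of cubic terms of [13], whose coordinates can be reached only one at a time (see also [20]). Used in the usual way, they yield the exponent $7/2$. The new ingredient is a conservation law obeyed by Krylov steps, which lets one small part of the function halt progress in the remaining parts.

## 2. THE CLASS OF ALGORITHMS

We first specify the steps and record what the usual acceptance rules imply.

**Definition 1** A vector $s_k$ is a *Krylov step* at $x_k$ if $s_k=-p_k(H_k)g_k$ for some real polynomial $p_k$. It is *positive* if $p_k$ can be taken nonnegative at every eigenvalue of $H_k$.

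Let $H_k$ be positive definite. The solution of (2) is then $-(H_k+\lambda I)^{-1}g_k$ for some $\lambda\ge0$. By interpolation on the spectrum, every nonnegative multiple of it is a positive Krylov step. So are the steps of [6,7], Cauchy and dogleg steps, and the null step that follows a rejection. Truncated conjugate gradient and Lanczos steps without preconditioning are Krylov steps.

More generally, any rule $(g,H)\mapsto s$ that commutes with orthogonal changes of variables produces Krylov steps. Indeed, reflection in the Krylov space leaves $g$ and $H$ unchanged, so it must also fix $s$.

**Theorem 2** Let $f$ be bounded below by $f^*$, and let (3) hold for all $k$.

1) Suppose that $R_k=\eta_kF_k+(1-\eta_k)f_k$, where $\eta_k\in[0,1]$ and $F_k=\max\{f_j:\max(0,k-Q)\le j\le k\}$. Then $f_k\le f_0$ for all $k$. If also $\eta_k\le\eta<1$, then
$$\sum_k|g_k^Ts_k|\le \beta^{-1}\big(1+Q(1-\eta)^{-Q}\big)(f_0-f^*).$$

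2) Suppose that $R_0=f_0$ and $R_{k+1}=\eta_kR_k+(1-\eta_k)f_{k+1}$, where $0\le\eta_k\le\eta<1$. Then $f_k\le f_0$ for all $k$, and
$$\sum_k|g_k^Ts_k|\le \beta^{-1}(1-\eta)^{-1}(f_0-f^*).$$

**Proof.** 1) Since $f_{k+1}\le R_k\le F_k$, the sequence $F_k$ is non-increasing, and so $f_k\le f_0$. Let $\eta_k\le\eta<1$. For $j\ge k$ we have $f_{j+1}\le\eta F_k+(1-\eta)f_j$, and hence $F_k-f_j\ge(1-\eta)^{j-k}(F_k-f_k)$. Taking $k\le j\le k+Q$ gives

$$F_k-F_{k+Q}\ge(1-\eta)^Q(F_k-f_k).$$

The left sides sum to at most $Q(f_0-f^*)$. It remains to sum the inequality $\beta|g_k^Ts_k|\le(F_k-f_k)+(f_k-f_{k+1})$.

2) Here $f_{k+1}\le R_{k+1}\le R_k$. Moreover,
$$R_k-R_{k+1}=(1-\eta_k)(R_k-f_{k+1})\ge(1-\eta)\beta|g_k^Ts_k|,$$
and summation gives the claim. ∎

Part 1) contains the monotone rule and the rules of [1,3,5]. Part 2) contains the rule of [4].

Ratio tests are also included. For the exact solution of (2), the predicted reduction is at least $\frac12|g_k^Td_k|$, because $-g_k^Td_k\ge d_k^TH_kd_k$. Thus, if $d_k$ is accepted only when $R_k-f(x_k+d_k)$ is at least $c_1>0$ times the predicted reduction, then (3) holds with $\beta=c_1/2$. The same holds for exact minimizers of the cubic model.

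The class to be analyzed is the following.

**Algorithm 1**

Step 1 Given $x_0$, set $k=0$.

Step 2 Compute $g_k$ and $H_k$.

Step 3 Choose $\Delta_k>0$ in any way, and compute a Krylov step $d_k$, for example an exact or truncated solution of (2).

Step 4 Choose a real $\alpha_k$ in any way. Set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

Step 5 Increase $k$ by one and return to Step 2.

A finite run is continued by null steps, so all sequences below are infinite.

## 3. CONVERGENCE ANALYSIS

The following assumptions will be used in various combinations. In them, $K\ge1$ is a given number.

**Assumption**

(H1) Every $s_k$ is a Krylov step.

(H2) $f_k-f^*\le K(f_0-f^*)$ for all $k$.

(H3) $\sum_k|g_k^Ts_k|\le K(f_0-f^*)$.

(H4) Every $s_k$ is a positive Krylov step.

We need a smoothed maximum whose constants do not depend on the number of variables. Fix a $C^\infty$ function $\chi$ that is positive on $(-1,1)$ and zero elsewhere, normalized so that $\pi=\chi^2$ is a probability density. Let $\xi_1,\dots,\xi_m$ be independent with density $\pi$. For $\delta>0$ and $\zeta\in R^m$, put

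$$S(\zeta)=\mathbb E\max\{0,\ \zeta_1+\delta\xi_1,\ \dots,\ \zeta_m+\delta\xi_m\}.$$

We write $\mathbf 1=(1,\dots,1)^T$ and $\tau_+=\max\{\tau,0\}$.

**Lemma 3** The function $S$ is nonnegative, convex and $C^\infty$, and it has the following properties.

1) If $\zeta_l\le-\delta$, or $\zeta_l\le\zeta_j-2\delta$ for some $j$, then $\partial_lS(\zeta)=0$ and row $l$ of $\nabla^2S(\zeta)$ vanishes.

2) If $\zeta_j\ge\delta$ for some $j$, then $\mathbf 1^T\nabla S(\zeta)=1$ and $\nabla^2S(\zeta)\mathbf 1=0$.

3) $\nabla^2S$ is Lipschitz continuous with constant $C_1/\delta^2$, where $C_1$ is an absolute constant.

**Proof.** The function $S$ is a mollification of the nonnegative convex function $\varphi(\zeta)=\max\{0,\zeta_1,\dots,\zeta_m\}$.

If an inequality in 1) is strict, then $S$ is locally independent of $\zeta_l$. If the inequality in 2) is strict, then locally $S(\zeta+\tau\mathbf 1)=S(\zeta)+\tau$. Both statements extend to the boundary cases by continuity.

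For 3), let $\Pi(\xi)=\prod_l\pi(\xi_l)$. For any vector $u$,

$$u^T\nabla^2S(\zeta)u=\delta^{-2}\int\varphi(\zeta+\delta\xi)\,u^T\nabla^2\Pi(\xi)u\,d\xi.$$

Since $\varphi$ is 1-Lipschitz, it suffices to show that $\int|u^T\nabla^2\Pi\,u|\le C_1\|u\|^2$. Put $X_l=(\pi'/\pi)(\xi_l)$ and $Y_l=(\pi''/\pi)(\xi_l)$. The $X_l$ are independent, with mean zero and variance $4\int\chi'^2$. Hence

$$\int|u^T\nabla^2\Pi\,u|=\mathbb E\Big|\sum_lu_l^2(Y_l-X_l^2)+\Big(\sum_lu_lX_l\Big)^2\Big|\le\Big(\int|\pi''|+8\int\chi'^2\Big)\|u\|^2.\qquad∎$$

We now construct the objective function. Given integers $r\ge1$ and $m\ge2$ and a number $\Lambda>0$, set

$$\sigma=\frac1{8r},\qquad a=\frac1{\sqrt{rm}},\qquad \delta=\frac{a\sigma}{2m},\qquad \rho=\frac{\Lambda}{(rm)^4},\qquad b=\frac{16m\rho}{\sigma}. \tag{4}$$

Let $T_i=4(i-1)\sigma$ for $1\le i\le r+1$, so that $T_1=0$ and $T_{r+1}=1/2$.

The variable $x$ consists of one scalar $t$ and $r$ blocks. Each block consists of a scalar $v$ and two vectors $y,w\in R^m$. We omit the block index on $v,y,w$ when only one block is in use. On block $i$ we define a *wall*, a *brake* and an *anchor*:

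$$W_i(v)=\Lambda\Big(v-\frac{T_i+2\sigma}{\sqrt r}\Big)_+^3,$$

$$B_i(y)=b\,S(y-\theta^{(i)}),\qquad \theta^{(i)}_l=aT_i+(2l-1)\delta,$$

$$A_i(y,w)=\Lambda\sum_{l=1}^{m-1}|w_l-w_{l+1}|^3+\frac\Lambda m\sum_{l=1}^m\big(|y_l-w_1|-\rho\big)_+^3.$$

Let $\bar x$ have $t$-coordinate $1$, all $v$-coordinates $r^{-1/2}$, and all $y$- and $w$-coordinates $a$. Put

$$f(x)=\tfrac12\|x-\bar x\|^2+\Phi(x),\qquad \Phi=\sum_{i=1}^r(W_i+B_i+A_i),\qquad x_0=0. \tag{5}$$

The coordinate $t$ acts as a clock, and undisturbed coordinates move along the line $t\bar x$. The wall of a block keeps the clock from jumping over that block. After the clock has landed in the block, any further change of $t$ forces a much larger displacement of $(y,w)$, because of the brake. The anchor makes such a displacement too costly until the algorithm has reached all its coordinates, which takes $m$ iterations.

**Lemma 4** The function (5) is nonnegative and strongly convex with modulus $1$, and $f(x_0)=2$. Its initial level set has diameter at most $4$. Its Hessian is Lipschitz continuous with constant $C_2\Lambda$, where $C_2$ is an absolute constant. Moreover,

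$$f(x)-f^*\ge\tfrac12(1-t)^2. \tag{6}$$

**Proof.** All terms of $\Phi$ are convex and nonnegative, and they vanish at $0$. Also $\|\bar x\|^2=4$. So $f(x_0)=2$, and the level set lies in the ball of radius $2$ about $\bar x$. The variable $t$ occurs only in the term $\frac12(t-1)^2$, which gives (6).

The Hessian is block diagonal, so it suffices to bound its Lipschitz constant on one block. The wall contributes $6\Lambda$.

Consider a displacement of length $\ell$. The second derivative of each scalar cubic function in $A_i$ changes by at most $6\sqrt2\,\ell$. The quadratic form $\sum_l(w_l-w_{l+1})^2$ has norm at most $4$, and the form $m^{-1}\sum_l(y_l-w_1)^2$ has norm at most $2$. Thus the anchor contributes at most $36\sqrt2\,\Lambda$.

By Lemma 3 and (4), the brake contributes $C_1b/\delta^2=2^{15}C_1\Lambda$. ∎

In Lemmas 5, 7 and 8, $\{x_k\}$ is any sequence for (5) that satisfies (H1). Let $t_k$ be the $t$-coordinate of $x_k$, and put

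$$h_k=p_k(1),\qquad z_k=x_k-t_k\bar x.$$

Define the arrival times

$$k_i=\min\{k:t_k>T_i\},\qquad q_i=\min\{k:t_k>T_i+2\sigma\},$$

where the minimum of the empty set is $\infty$. Then $1\le k_i\le q_i\le k_{i+1}$.

We call a coordinate *idle at $x$* if the corresponding entry of $\nabla\Phi(x)$ and row of $\nabla^2\Phi(x)$ vanish.

**Lemma 5**

1) For every $k$, $1-t_{k+1}=(1-h_k)(1-t_k)$.

2) If $\nabla^2\Phi(x_k)e=0$ and $e^T\nabla\Phi(x_k)=\gamma$, then
$$e^Tz_{k+1}+\gamma=(1-h_k)(e^Tz_k+\gamma). \tag{7}$$
In particular, if a coordinate is idle at $x_k$ and is zero in $z_k$, then it is zero in $z_{k+1}$.

3) In block $i$, we have $y=w=at_k\mathbf 1$ at $x_k$ for all $k\le k_i$, and $v=t_k/\sqrt r$ at $x_k$ for all $k\le q_i$.

**Proof.** Under the hypothesis of 2), $H_ke=e$. Therefore
$$e^Ts_k=-h_ke^Tg_k=-h_k\big(e^T(x_k-\bar x)+\gamma\big),$$
that is,

$$e^T(x_{k+1}-\bar x)+\gamma=(1-h_k)\big(e^T(x_k-\bar x)+\gamma\big). \tag{8}$$

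The coordinate $t$ is always idle, so (8) gives 1). Multiplying 1) by $e^T\bar x$ and adding it to (8) gives (7).

For 3), we use induction, starting from $z_0=0$. Suppose that $k<k_i$ and $y=w=at_k\mathbf 1$. Then $y_l-\theta_l^{(i)}\le-\delta$ for all $l$, and the gradient and Hessian of $A_i$ vanish. By Lemma 3, all coordinates of $y$ and $w$ are idle, and 2) applies. Likewise, $v$ is idle if $k<q_i$ and $v=t_k/\sqrt r$. ∎

**Definition 6** Block $i$ is *good* if both of the following conditions hold.

(G1) If $q_i<\infty$, then $t_{q_i}\le T_i+3\sigma$.

(G2) If $k_i<\infty$, then $A_i(x_k)\le\Lambda\rho^3/m^2$ for $k_i\le k\le k_i+m-1$.

**Lemma 7** If block $i$ is good and $k_i<\infty$, then $k_{i+1}\ge k_i+m$.

**Proof.** Let $J=\{k_i,\dots,k_i+m-1\}$. By (G2) and Hölder's inequality, at every $x_k$ with $k\in J$ we have

$$\sum_{l=1}^{m-1}|w_l-w_{l+1}|\le\rho,\qquad |y_l-w_1|\le2\rho\quad(1\le l\le m). \tag{9}$$

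We first show that for $k=k_i+j\in J$,

$$y_l=w_l=at_k\qquad\text{for all } l>j. \tag{10}$$

For $j=0$ this is Lemma 5. Assume (10) for some $j\le m-2$, and take $l\ge j+2$.

The coordinate $w_l$ equals each of its neighbours in the chain, and it does not occur in the second sum of $A_i$. Hence it is idle.

For $y_l$, we have
$$y_l-\theta^{(i)}_l\le y_{j+1}-\theta^{(i)}_{j+1}-2\delta,$$
and (9) gives $|y_l-w_1|=|w_m-w_1|\le\rho$. By Lemma 3, $y_l$ is idle too. Lemma 5 now gives (10) for $j+1$.

In particular, $y_m=w_m=at_k$ throughout $J$. With (9), this gives $|w_l-at_k|\le\rho$ and $|y_l-at_k|\le3\rho$ for all $l$. Let $e$ equal $1$ on the $y$- and $w$-coordinates of block $i$, and $0$ elsewhere. Then

$$|e^Tz_k|\le4m\rho=\sigma b/4\qquad(k\in J). \tag{11}$$

Next, let $k\in J$ satisfy $t_k\ge T_i+\sigma$. Since $a\sigma=2m\delta$,
$$y_m-\theta^{(i)}_m=a(t_k-T_i)-(2m-1)\delta\ge\delta.$$
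The anchor is constant along $e$. Hence part 2) of Lemma 3 gives $\nabla^2\Phi(x_k)e=0$ and $e^T\nabla\Phi(x_k)=b$. Thus

$$e^Tz_{k+1}+b=(1-h_k)(e^Tz_k+b)\qquad\text{if } k\in J \text{ and } t_k\ge T_i+\sigma. \tag{12}$$

If $q_i\notin J$, then $t_k\le T_i+2\sigma$ throughout $J$, and the lemma follows. Otherwise, write $q=q_i$. By (G1),
$$T_i+2\sigma<t_q\le T_i+3\sigma.$$
We claim that $|t_k-t_q|\le\sigma$ for all $k\in J$ with $k\ge q$.

Suppose that this holds at $q,\dots,k-1$. Then (12) applies at each of these indices. With $P=\prod_{j=q}^{k-1}(1-h_j)$, (12) and part 1) of Lemma 5 give

$$e^Tz_k+b=P(e^Tz_q+b),\qquad 1-t_k=P(1-t_q).$$

By (11),

$$|P-1|=\frac{|e^Tz_k-e^Tz_q|}{b+e^Tz_q}\le\frac{\sigma b/2}{b/2}=\sigma.$$

Since $0<t_q<1$, we obtain $|t_k-t_q|=|P-1|(1-t_q)\le\sigma$. This proves the claim.

Consequently $t_k\le T_i+4\sigma=T_{i+1}$ for all $k\le k_i+m-1$. ∎

It remains to choose the parameters so that the acceptance rule forces many blocks to be good. We distinguish three cases. The last column is used in Theorem 9.

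| Case | Assumptions | $\Lambda$ | $\kappa$ | $\nu$ |
|---|---|---|---|---|
| I | (H1), (H2) | $2^{14}Kr^{9/2}$ | $7/3$ | $63/20$ |
| II | (H1)–(H3) | $2^{14}Kr^{7/2}$ | $5$ | $35/12$ |
| III | (H1)–(H4) | $2^{14}Kr^{7/2}$ | $14/3$ | $49/17$ |

**Lemma 8** In each of the three cases, if $r\ge m^\kappa$, then at least $r/2$ blocks are good.

**Proof.** If (G1) fails for block $i$, then part 3) of Lemma 5 gives

$$W_i(x_{q_i})>\Lambda\sigma^3r^{-3/2}=2^{-9}\Lambda r^{-9/2}. \tag{13}$$

By (4), the threshold in (G2) is

$$\Lambda\rho^3/m^2=\Lambda^4r^{-12}m^{-14}. \tag{14}$$

Since $f^*\ge0$ and $f_0=2$, (H2) gives $f_k\le2K$ for all $k$.

*Case I.* Every term of $f$ is nonnegative, so $W_i(x_k)\le2K$ and $A_i(x_k)\le2K$. The right side of (13) is $32K$. The threshold (14) is $2^{56}K^4r^6m^{-14}$, which exceeds $2K$ because $r^6\ge m^{14}$. Hence all blocks are good.

*Cases II and III.* For a differentiable convex function $\psi$, write
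$$\mathcal B_\psi(x',x)=\psi(x')-\psi(x)-\nabla\psi(x)^T(x'-x)\ge0.$$
Let $f^{(i)}$ be the part of $f$ that depends on block $i$, including its quadratic term, and put

$$E_i=\sum_{k\ge0}\mathcal B_{f^{(i)}}(x_{k+1},x_k).$$

By (H2) and (H3), for every $j$,

$$\sum_{k<j}\mathcal B_f(x_{k+1},x_k)=f_j-f_0-\sum_{k<j}g_k^Ts_k\le4K.$$

Thus $\sum_iE_i\le4K$, and at least $r/2$ blocks satisfy

$$E_i\le8K/r. \tag{15}$$

We show that each such block is good.

If $q_i<\infty$, then $W_i$ and its derivative vanish at $x_{q_i-1}$, by Lemma 5. Therefore
$$W_i(x_{q_i})=\mathcal B_{W_i}(x_{q_i},x_{q_i-1})\le E_i\le8K/r.$$
The right side of (13) is now $32K/r$, so (G1) holds.

For (G2), the threshold (14) is now

$$2^{56}K^4r^2m^{-14}. \tag{16}$$

In Case II we use the following inequality for $\psi(\tau)=\tau_+^3$:

$$\sqrt{\psi(\tau')}-\sqrt{\psi(\tau)}\le\tfrac32\sqrt{\mathcal B_\psi(\tau',\tau)}. \tag{17}$$

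It is clear if $\tau'\le\tau$. If $\tau\le0$, then $\mathcal B_\psi(\tau',\tau)=\psi(\tau')$, and it is again clear. If $0<\tau<\tau'$, the left side is at most $\frac32\sqrt{\tau'}(\tau'-\tau)$, while $\mathcal B_\psi(\tau',\tau)=(\tau'-\tau)^2(\tau'+2\tau)$.

The anchor is a positive combination of functions $\psi(\text{affine function})$, and all of them vanish at $x_{k_i}$ by Lemma 5. For each of these functions, sum (17) over at most $m$ steps and apply the Cauchy–Schwarz inequality. Adding the results gives

$$A_i(x_k)\le\tfrac94\,mE_i\le18Km/r\qquad(k_i\le k\le k_i+m-1).$$

This is below (16) because $r^3\ge m^{15}$.

In Case III, $H_k$ is block diagonal and $p_k(H_k)$ is positive semidefinite. Hence $\nabla f^{(i)}(x_k)^Ts_k\le0$ for every $k$. It follows that

$$A_i(x_k)\le f^{(i)}(x_k)\le f^{(i)}(x_0)+E_i\le\frac{3}{2r}+\frac{8K}r\le\frac{10K}{r}.$$

This is below (16) because $r^3\ge m^{14}$. ∎

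**Theorem 9** There is an absolute constant $c>0$ with the following property. Fix one of the Cases I–III, with its exponent $\nu$, and let $N\ge1$ be an integer, $K\ge1$ and $M,D>0$. Then there are a function $f$ of at most $N/c$ variables and a point $x_0$ such that the following statements hold.

1) The Hessian of $f$ is $M$-Lipschitz, the initial level set has diameter at most $D$, and $f$ is strongly convex with modulus $cMD/(KN^\nu)$.

2) Every sequence that starts at $x_0$ and satisfies the assumptions of the chosen case obeys
$$\min_{k\le N}f(x_k)-f^*\ \ge\ \max\Big\{\frac{c\,MD^3}{K\,N^{\nu}},\ \frac{f(x_0)-f^*}{16}\Big\}. \tag{18}$$

**Proof.** Take
$$m=\big\lceil(2N)^{1/(1+\kappa)}\big\rceil\ge2,\qquad r=\lceil m^\kappa\rceil,$$
and take $\Lambda$ from the table. Then $rm\ge2N$, $rm=O(N)$ and $r=O(N^{\kappa/(1+\kappa)})$, with absolute constants. Since

$$\frac92\cdot\frac7{10}=\frac{63}{20},\qquad \frac72\cdot\frac56=\frac{35}{12},\qquad \frac72\cdot\frac{14}{17}=\frac{49}{17},$$

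we have $\Lambda=O(KN^\nu)$ in each case.

Consider the function (5), which has $1+r(2m+1)=O(N)$ variables. The times $k_i$ are non-decreasing in $i$. By Lemmas 7 and 8, either $k_{r+1}=\infty$ or

$$k_{r+1}\ge k_1+rm/2>N.$$

Hence $t_k\le T_{r+1}=1/2$ for all $k\le N$. By (6),

$$f_k-f^*\ge\tfrac18\ge\tfrac1{16}(f_0-f^*)\qquad(k\le N).$$

Finally, replace $f$ by
$$\tilde f(x)=\omega f(4x/D),\qquad \omega=\frac{MD^3}{64C_2\Lambda}.$$
The assumptions (H1)–(H4) are invariant under this scaling. By Lemma 4, the Hessian of $\tilde f$ is $M$-Lipschitz, its level set has diameter at most $D$, and its modulus of strong convexity is $MD/(4C_2\Lambda)$. The error at each of the first $N$ iterates is at least $\omega/8$. Since $\Lambda=O(KN^\nu)$, both statements follow. ∎

The function in Theorem 9 depends on $N$ and $K$, but not on the algorithm. Since (18) holds for every admissible sequence, it holds for every realization of a randomized rule.

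**Corollary 10** Consider Algorithm 1 on convex functions with $M$-Lipschitz Hessian and initial level set of diameter at most $D$, in unrestricted dimension. As $MD^3/\varepsilon\to\infty$, the worst-case number of iterations needed to obtain $f_k-f^*\le\varepsilon$ is

1) $\Omega\big((MD^3/\varepsilon)^{20/63}\big)$, if the iterates stay in the initial level set;

2) $\Omega\big((MD^3/\varepsilon)^{12/35}\big)$, if (3) holds with a reference value from Theorem 2 and $\eta_k\le\eta<1$;

3) $\Omega\big((MD^3/\varepsilon)^{17/49}\big)$, if in addition (2) is solved exactly and $\alpha_k\ge0$.

The constant is absolute in 1), and depends only on $\beta,\eta,Q$ in 2) and 3). For functions that are also strongly convex with modulus $\mu$, the same bounds hold with $MD/\mu$ in place of $MD^3/\varepsilon$, for the task of reducing the initial error by a factor greater than $16$.

**Proof.** In 1), (H2) holds with $K=1$. In 2) and 3), Theorem 2 gives (H2) and (H3) with $K$ depending only on $\beta,\eta,Q$. In 3), (H4) holds as well. Apply Theorem 9 with the largest $N$ for which $cMD^3/(KN^\nu)>\varepsilon$. For the last statement, take the largest $N$ for which $cMD/(KN^\nu)\ge\mu$. ∎

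For the algorithm of [1] with exact Hessians and exact solutions of (2), part 1) applies to every admissible choice of weights. Part 3) applies whenever the weights are bounded away from one. Both parts hold for every $R$-function and every choice of Wolfe steps. By comparison, the method of [9] needs $O((MD^3/\varepsilon)^{1/3})$ iterations, and those of [11,12] need $O((MD^3/\varepsilon)^{2/7})$. Here

$$\frac27<\frac{20}{63}<\frac13<\frac{12}{35}<\frac{17}{49}.$$

## 4. CONCLUSIONS

We have shown that no rule for the radius, the step-length or the reference value makes a Krylov-step algorithm optimal on convex problems with Lipschitz Hessian, as long as its iterates stay in the initial level set. The loss is a fixed power of the iteration count. Case I shows that a polynomial loss remains even if the error is allowed to rise to $N^{\tau}$ times its initial value, for any fixed $\tau<7/20$. Under the monotone or averaged Armijo rules, these algorithms are slower in the worst case than the accelerated cubic Newton method.

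Theorem 9 does not determine the exact worst-case exponent, and we do not claim that its exponents are sharp. Its proof uses both the form of the steps and the bound (H2). We do not know whether Krylov steps with unrestricted increases of $f$ can attain $N^{-7/2}$. Quasi-Newton matrices, which [1] also permits, carry vectors from one iteration to the next. They need not obey the conservation law (7), and the theorem does not apply to them.
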